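\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\veps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Lp}[1]{L(X,k,#1)}
\newcommand{\norm}[1]{\lVert #1\rVert}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\title{Tight Bounds on the Decay of the\\ $k$-Means/$k$-Median Cost Function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper is about how fast the optimal $k$-means cost falls when centers are added. For a dataset $X$ of $n$ points in $\R^d$, let $\Lp{\veps}$ be the number of centers needed to bring the cost down to $\veps$ times the optimal cost with $k$ centers. Bhattacharya, Freund and Jaiswal gave upper and lower bounds on its worst-case value for $\veps\le 1/8$, and these differ by a factor exponential in $d$. We close this gap. For every $0<\veps<1$ and $n\ge 2kd^3\veps^{-d/2}$, the worst-case value is
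\[
k+\Theta\left(\left\lceil (1-\veps)\cdot d\cdot \veps^{-d/2}\cdot k\cdot \ln\frac{n\veps^{d/2}}{k}\right\rceil\right),
\]
with constants that do not depend on any parameter. For all smaller $n\ge 2k$, we determine the number of additional centers within a factor $O(\log 2d)$. In fixed dimension, we also find the exact leading constant as $\veps\to0$ and $n\veps^{d/2}/k\to\infty$. The same proofs handle the Euclidean $k$-median problem. As applications, we obtain the optimal size of movement-based coresets and the optimal guarantee on the gain from one more center.
\end{abstract}

\section{Introduction}\label{sec:intro}
The $k$-means cost measures how well a dataset can be summarised by $k$ points. We begin with the definitions.

\begin{definition}[$k$-Means cost]
For a finite set $C\subseteq\R^d$, write $D(x,C)=\min_{c\in C}\norm{x-c}$. The cost of $C$ on a dataset $X\subseteq \R^d$ is $\Phi(C,X)=\sum_{x\in X}D(x,C)^2$, and $\Delta(X,k)=\min_{|C|\le k}\Phi(C,X)$.
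\end{definition}

Bhattacharya, Freund and Jaiswal \cite{bfj} asked how many centers it takes to improve on $\Delta(X,k)$ by a prescribed factor.

\begin{definition}
For $0<\veps<1$, set $\Lp{\veps}=\min\{m\ge1:\Delta(X,m)\le\veps\cdot\Delta(X,k)\}$. We write $L^*=L^*(n,k,d,\veps)$ for its maximum over datasets of $n$ points in $\R^d$.
\end{definition}

As in \cite{bfj}, a dataset may contain repeated points. This does not affect $L^*$, since a strict inequality $\Delta(X,m)>\veps\cdot\Delta(X,k)$ survives a small perturbation of $X$.

Let $\mathbb N(r)$ and $\mathbb P(r)$ be the covering and packing numbers of the unit sphere of $\R^d$ at scale $r$. The main theorem of \cite{bfj} states that, for $\veps\le1/8$,
\[
L^*=O\left(\frac{\mathbb N(\sqrt{\veps/2})\cdot k\log n}{\sqrt\veps}\right)
\quad\text{and}\quad
L^*=\Omega\left(\frac{\mathbb P(\sqrt{8\veps})\cdot k\log n}{\sqrt\veps}\right).
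\]
The second bound has to be read with $n$ large, because $L^*\le n$. The estimates of $\mathbb N$ and $\mathbb P$ given there place the coefficient of $k\log n$ between $(32\veps)^{-d/2}$ and $(128/\veps)^{d/2}$, up to constants. Better estimates cannot close the gap, as comparing areas of spherical caps gives $\mathbb N(\sqrt{\veps/2})\ge2^{d-1}\,\mathbb P(\sqrt{8\veps})$. We know of no later improvement of either bound.

Our main result improves both bounds by factors exponential in $d$, and it covers every $\veps$. Outside Section~\ref{sec:constant}, the notation $O$, $\Omega$, $\Theta$ hides only universal constants.

\begin{theorem}[Main result for $k$-means]\label{thm:main}
Let $0<\veps<1$, let $k,d\ge1$ and $n\ge2kd^3\veps^{-d/2}$ be integers, and put
\[
M=\left\lceil(1-\veps)\cdot d\cdot\veps^{-d/2}\cdot k\cdot\ln\frac{n\veps^{d/2}}{k}\right\rceil .
\]
\begin{enumerate}
\item Every dataset $X$ of $n$ points in $\R^d$ has $\Lp{\veps}\le k+O(M)$.
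\item Some dataset $X$ of $n$ points in $\R^d$ has $\Lp{\veps}\ge k+\Omega(M)$.
\end{enumerate}
\end{theorem}

In the range of $\veps$ considered in \cite{bfj}, this says $L^*=\Theta\big(d\,\veps^{-d/2}k\log(n\veps^{d/2}/k)\big)$. We derive Theorem~\ref{thm:main} from a result that also applies to small datasets. Let
\[
H(a,b)=a\ln(1+b/a)+b\ln(1+a/b).
\]

\begin{theorem}[Datasets of any size]\label{thm:all}
Let $0<\veps<1$, $k,d\ge 1$ and $n\ge2k$. Put
\[
\gamma=1-\veps,\qquad N=kd(1+\gamma d)\veps^{-d/2},\qquad U=\gamma\cdot\min\left\{n,\frac{H(n,N)}{1+\gamma d}\right\}.
\]
\begin{enumerate}
\item $L^*-k=O(\lceil U\rceil)$.
\item $L^*-k=\Omega(\lceil U\rceil/\log 2d)$. If $n\ge dN$, or $n\le 2kd$, or $\gamma<1/(2d)$, then $L^*-k=\Omega(\lceil U\rceil)$.
\end{enumerate}
\end{theorem}

We do not remove the factor $\log 2d$ in the remaining range of parameters. In fixed dimension we can go beyond the order of magnitude. Let $\omega_d$ be the volume of the unit ball and let $Q_{d,2}$ be Zador's quantization constant, which is recalled in Section~\ref{sec:constant}.

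\begin{theorem}[Leading constant]\label{thm:constant}
Fix $d$. As $\veps\to0$ and $n\veps^{d/2}/k\to\infty$, uniformly in $k$,
\[
L^*=(1+o(1))\cdot\frac{d\,\omega_d}{2}\left(\frac{Q_{d,2}}{\veps}\right)^{d/2}\cdot k\cdot\ln\frac{n\veps^{d/2}}{k}.
\]
\end{theorem}

The known values $Q_{1,2}=1/12$ and $Q_{2,2}=5/(18\sqrt3)$ (see \cite{gl}) give $L^*\sim\frac{k}{\sqrt{12\veps}}\ln\frac{n\sqrt\veps}{k}$ on the line and $L^*\sim\frac{5\pi}{18\sqrt3}\cdot\frac k\veps\ln\frac{n\veps}{k}$ in the plane.

\subsection{Applications and related work}

\subsubsection{The gain from one more center}
Since $\veps$ may be arbitrarily close to $1$, our bounds also describe a single step of the cost function.

\begin{theorem}\label{thm:step}
For $n\ge2k$, the infimum of $1-\Delta(X,k+1)/\Delta(X,k)$ over datasets of $n$ points in $\R^d$ with $\Delta(X,k)>0$ is
\[
\Theta\left(\frac1{kd\ln(1+n/(kd))}\right).
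\]
\end{theorem}

\subsubsection{Coresets and $k$-means++}
A set $S$ with $\Phi(S,X)\le\veps\cdot\Delta(X,k)$ is called a $(k,\veps)$-movement-based coreset in \cite{bfj}. Theorem~\ref{thm:main} gives the optimal worst-case size of such a set. Earlier constructions use exponential grids \cite{hm,streamkm} or fans of lines \cite{hk,bfj}, and the bound implicit in \cite{streamkm} is $O((9d/\veps)^{d/2}k\log n)$. Dallal and Krauthgamer \cite{dk} recently studied the analogous notion for min-sum clustering. Coresets without the movement requirement can be much smaller (see \cite{hhlx}), and we make no claim about those.

The cost of $D^2$-sampling with more than $k$ centers is analysed in \cite{adk,wei,kn}. It is deduced in \cite{bfj} that $O(\Lp{\veps/c})$ samples reach cost $\veps\cdot\Delta(X,k)$, for a universal constant $c$. Our upper bounds can be substituted into this statement, although their optimality does not carry over because of $c$.

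\subsubsection{Vector quantization}
The growth rate $\veps^{-d/2}$ is the one suggested by the rate--distortion function of a Gaussian source. Spacing centers in proportion to their distance from the origin is the classical idea of logarithmic companding. Both are surveyed in \cite{gn}. Quantizing with random centers goes back to Zador \cite{zador} and Pierce (see \cite{gl}), and \cite{pz} is a recent study in high dimension. We use random centers in place of the coverings of \cite{bfj}. The main difficulty is that the cost must be controlled to within a factor $1+O(1/d)$, since losing any constant factor changes the number of centers exponentially.

Our hard instances put equal cost on many scales, as do those of \cite{bja,bfj}. Two of them are analysed by bounding what any one center can save, which is the usual duality argument for facility location \cite{jv}. The main instance is built by random coding with expurgation, a standard method for multiple packings \cite{zv}.

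\subsubsection*{Organization of the Paper}
Section~\ref{sec:bounds} proves Theorems~\ref{thm:main}, \ref{thm:all} and \ref{thm:step} and states the results for $k$-median. Section~\ref{sec:constant} proves Theorem~\ref{thm:constant}. Two geometric estimates are proved in Appendix~\ref{sec:appen}.

\section{Bounds for Euclidean $k$-means}\label{sec:bounds}
To cover $k$-median at the same time, we fix $z\in\{1,2\}$ and use the cost $\Phi(C,X)=\sum_xD(x,C)^z$ in all proofs. The $k$-means case is $z=2$. We write
\[
\rho=\veps^{1/z},\qquad\gamma=1-\veps,\qquad N=kd(1+\gamma d)\rho^{-d},\qquad\nu=n\rho^d/k,
\]
and define $U$ as in Theorem~\ref{thm:all}. Then $1-\rho\ge\gamma/2$ and $1-\rho^2\le2\gamma$. Since $\rho^d\ge1-\gamma d$,
\begin{equation}\label{eq:smallgamma}
kd\le N\le3kd\qquad\text{whenever }\gamma\le1/(2d).
\end{equation}
The function $H$ is symmetric, increasing in each argument and homogeneous of degree one. From $b\ln(1+a/b)\le a$ we get
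\begin{equation}\label{eq:H}
a\ln(1+b/a)\le H(a,b)\le3a\ln(1+b/a)\qquad\text{for }0<a\le b.
\end{equation}
We write $s_+=\max\{s,0\}$, and $B(x,r)$ is the closed ball of radius $r$ around $x$. Let $\sigma$ be the measure with density $\norm{x}^{-d}/(d\omega_d)$. It gives mass $\ln(b/a)$ to the shell $a\le\norm x\le b$. The next lemma is proved in Appendix~\ref{sec:appen}.

\begin{lemma}[Geometric estimates]\label{lem:geo}
Let $0<t<1$.
\begin{enumerate}
\item Let $y$ be uniform in a ball of radius $t$ around a unit vector. For every convex non-increasing function $g$ on $(0,\infty)$,
\[
\E\left[\norm y^{2-d}g(\norm y^2)\right]\ge g(1-t^2+6/d).
\]
\item For every $c\in\R^d$, $\ \sigma\{x:\norm{x-c}\le t\norm x\}\le\dfrac{t^d}{d(1-t^2)}$.
\end{enumerate}
\end{lemma}

\subsection{Upper bound}
We sample new centers from a mixture of two parts. One is a density around each old center, which decays like $\norm y^{-d}$ over a range of scales and is damped beyond it. The other is supported on the data points, and it exactly makes up for the damping.

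\begin{lemma}[Upper bound]\label{lem:upper}
For any dataset $X$ of $n$ points and any set $C$ of $k$ centers, one can add at most $\lceil58H(n,N)/d\rceil$ centers to $C$ and obtain a set $S$ with $\Phi(S,X)\le\veps\cdot\Phi(C,X)$.
\end{lemma}

\begin{proof}
Let $r_x=D(x,C)$ and $R=(\Phi(C,X)/n)^{1/z}$. We may assume $R>0$. Put
\[
u=\ln(1+N/n),\qquad\theta=3\sqrt{\gamma+1/d},\qquad A=6\theta^2\rho^{-d},\qquad
\phi(s)=\frac{e^{-u(1+s/(\theta R))}}{s+\theta R}.
\]
Let $\Lambda$ be the sum of the following measures:
\begin{itemize}
\item for each $x\in X$, an atom at $x$ of mass $\frac{zu}{d}(1+r_x/R)$;
\item for each $c\in C$, the measure with density $\frac A{\omega_d}\norm{y-c}^{1-d}\phi(\norm{y-c})$.
\end{itemize}
Write $|\Lambda|$ for the total mass. We form $S$ by adding to $C$ exactly $\lceil|\Lambda|\rceil$ independent samples from $\Lambda/|\Lambda|$. The samples miss a given ball $B$ with probability at most $e^{-\Lambda(B)}$.

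We first bound the number of samples. As $\sum_xr_x\le nR$, the atoms have total mass at most $4un/d$. Integration by parts and Jensen's inequality give
\[
\int_0^\infty\phi(s)\,ds=e^{-u}\int_0^\infty ue^{-uv}\ln(1+v)\,dv\le e^{-u}\ln(1+1/u).
\]
Since $kAd=54N/d$, we have $d\,|\Lambda|\le4un+54Ne^{-u}\ln(1+1/u)$. Using $u\ge N/(N+n)$ twice,
\[
Ne^{-u}\ln(1+1/u)\le\frac{Nn}{N+n}\big(\ln2+\ln(1+n/N)\big)\le un+N\ln(1+n/N).
\]
The right side is $H(n,N)$, so $|\Lambda|\le58H(n,N)/d$.

Next we bound the cost. Fix $x\in X$ with $r=r_x>0$, and move its nearest center of $C$ to the origin. Let $h=u(1+r/R)$ and $t_0=4^{-1/d}\rho$. For $t_0\le t<1$,
\[
1-t^2+6/d\le(1-\rho^2)+(1-4^{-2/d})+6/d\le2\gamma+9/d\le\theta^2 .
\]
The function $g(v)=\phi(r\sqrt v)/\sqrt v$ is a product of three positive, decreasing, convex functions, so it is decreasing and convex. Let $y$ be uniform in $B(x/r,t)$. By Lemma~\ref{lem:geo}(1), the density around the origin gives $B(x,tr)$ the mass
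\[
At^dr\cdot\E\left[\norm y^{2-d}g(\norm y^2)\right]\ge At^dr\,g(\theta^2)=\beta t^d,
\quad\text{where }\beta=\frac{6\rho^{-d}e^{-h}r}{r+R}.
\]
This ball also contains the atom at $x$, of mass $zh/d$.

Let $Z$ be exponential with mean $1$ and let $W=(t_0^d+Z/\beta)^{1/d}$. We claim that
\[
\Pr[D(x,S)>tr]\le e^{-zh/d}\Pr[W>t]\qquad\text{for all }t>0.
\]
For $t<t_0$ the atom alone gives this. For $t_0\le t<1$ it follows from $\Pr[W>t]\ge e^{-\beta t^d}$. For $t\ge1$ the left side is zero.

Since $z/d\le2$ and $\E Z^2=2$, the inequalities of Jensen and Minkowski give $\E W^z\le(t_0^d+\sqrt2/\beta)^{z/d}$. Moreover,
\[
e^{-h}\left(t_0^d+\frac{\sqrt2}\beta\right)\le\rho^d\left(\frac14+\frac{\sqrt2}6\cdot\frac{r+R}r\right)\le\rho^d\cdot\frac{r+R}{2r}.
\]
Integrating the tail bound and applying the weighted AM--GM inequality, we get
\[
\E\,D(x,S)^z\le\veps\, r^z\left(\frac{r+R}{2r}\right)^{z/d}
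\le\veps\left(\Big(1-\frac1d\Big)r^z+\frac{r^z+R^z}{2d}\right).
\]
The final bound also holds when $r=0$. Summing over $x$ gives $\E\,\Phi(S,X)\le\veps\cdot\Phi(C,X)$, so some outcome has the required cost.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:all}(1)]
Start from an optimal set $C$ of $k$ centers. Adding the $\lceil\gamma n\rceil$ most expensive data points shows $L^*-k\le\lceil\gamma n\rceil$. It remains to prove the bound given by the second term of $U$.

If $\gamma\ge1/(2d)$, then $1/d\le3\gamma/(1+\gamma d)$, and Lemma~\ref{lem:upper} suffices.

For smaller $\gamma$, apply Lemma~\ref{lem:upper} with $1-1/(2d)$ in place of $\veps$. By \eqref{eq:smallgamma}, it gives a list of $\ell=\lceil174H(n,kd)/d\rceil$ new centers (with repetitions if needed) that saves at least a $1/(2d)$ fraction of the cost. Keep $C$ and a uniformly random selection of $j$ entries of the list. Each data point keeps its nearest center with probability at least $j/\ell$, and it never pays more than it did under $C$. Hence
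\begin{equation}\label{eq:thin}
\Delta(X,k+j)\le\left(1-\frac j{2d\ell}\right)\Delta(X,k)\qquad\text{for }1\le j\le\ell .
\end{equation}
Take $j=\lceil2\gamma d\ell\rceil\le2+348\gamma H(n,N)$, and note that $1+\gamma d\le3/2$.
\end{proof}

\subsection{Lower bound}
We first reduce to the construction of one cluster.

\begin{lemma}[Replication]\label{lem:rep}
Let $Y$ be a dataset with $k|Y|\le n$. Suppose that $\Delta(Y,m)\ge\Psi(m)$ for all integers $m\ge1$, where $\Psi$ is convex and non-increasing on $[1,\infty)$. Then $L^*\ge k$ and $\Psi(L^*/k)\le\veps\cdot\Phi(\{0\},Y)$.
\end{lemma}

\begin{proof}
Write $\Phi_0=\Phi(\{0\},Y)$. Let $X$ consist of translates $c_1+Y,\dots,c_k+Y$ at mutual distances greater than $2(k\Phi_0)^{1/z}$, together with $n-k|Y|$ points at $c_1$. Then $\Delta(X,k)\le k\Phi_0$, so some set $S$ of at most $L^*$ centers has $\Phi(S,X)\le\veps k\Phi_0$. Every data point is within $(k\Phi_0)^{1/z}$ of $S$, and therefore no center serves two translates. If $m_i\ge1$ centers serve the $i$th translate, then $\sum_im_i\le L^*$, and
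\[
\veps k\Phi_0\ge\sum_i\Psi(m_i)\ge k\Psi(L^*/k).\qedhere
\]
\end{proof}

An explicit cluster is enough when $\veps$ is very close to $1$ or $n$ is very small.

\begin{lemma}[Lower bound from the coordinate axes]\label{lem:axes}
If $n\ge2k$, then $L^*-k\ge\frac1{32}\gamma kd\ln(1+\frac n{kd})$.
\end{lemma}

\begin{proof}
Let $d'=\min\{d,\lfloor n/(2k)\rfloor\}$ and $J=\lfloor\log_4(1+\frac{3n}{2kd'})\rfloor\ge1$. Let $e_i$ be the standard basis vectors. For $1\le i\le d'$ and $0\le j<J$, the dataset $Y$ has $2^{zj}$ points at each of $\pm2^{-j}e_i$. Then $|Y|\le2d'(4^J-1)/3\le n/k$. By symmetry and convexity, $\Delta(Y,1)=\Phi(\{0\},Y)=2d'J$.

Serving the location $x$ from a center $c$ costs $t^z$ in total, where $t=\norm{x-c}/\norm x$, and $t^z\ge1-(1-t^2)_+$. For $c\neq0$, the sum of $(1-t^2)_+$ over all locations is
\[
\sum_{i,j}\left(2^{j+1}|c_i|-4^j\norm c^2\right)_+
\le\sum_i2|c_i|\sum_{j:\,2^j<2|c_i|/\norm c^2}2^j
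\le\sum_i\frac{8c_i^2}{\norm c^2}\le8 .
\]
For $c=0$ it is zero. So $\Delta(Y,m)\ge2d'J-8m$. Together with the value of $\Delta(Y,1)$, this gives $\Delta(Y,m)\ge2d'J-16(m-1)$ for all $m\ge1$. Lemma~\ref{lem:rep} now yields $L^*-k\ge\gamma kd'J/8$. If $d'<d$, then $kd'\ge n/4\ge\frac14kd\ln(1+\frac n{kd})$. If $d'=d$, then $J\ge\frac12\log_4(1+\frac n{kd})$. The lemma follows in both cases.
\end{proof}

In the instance of \cite{bfj}, each center is useful to at most one location. Separating the locations that far loses a factor exponential in $d$. We let a center be close to many locations, and bound only its total saving.

\begin{lemma}[Lower bound from a random cluster]\label{lem:random}
Let $0<\delta\le\gamma/8$, $\lambda=\ln(1/\delta)$ and $T>0$. Let $q$ be a positive integer with
\[
q\le\tfrac12\gamma\lambda Td^2\rho^{-d}e^{-2\delta d}\qquad\text{and}\qquad2kqe^{2T}\le n .
\]
Then $L^*\ge\delta kq/(128\lambda)$.
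\end{lemma}

\begin{proof}
Put $a=(1+\delta)\rho$ and $b=(1+2\delta)\rho$. Then $1-a\ge1-b\ge\gamma/4\ge2\delta$, and $\lambda>2$. Define
\[
\tau(x,c)=\norm{x-c}/\norm x,\qquad\xi(x,c)=\big(1-\tau(x,c)/b\big)_+ .
\]
Draw $x_1,\dots,x_q$ independently from $\sigma/T$ restricted to the shell $e^{-T}\le\norm x\le1$. For fixed $c$ and $0\le s<1$, Lemma~\ref{lem:geo}(2) gives
\[
\Pr[\xi(x_j,c)>s]\le\frac{b^d(1-s)^d}{dT(1-b^2)}\le pe^{-ds},
\qquad\text{where }p=\frac{4\rho^de^{2\delta d}}{\gamma dT}.
\]
Hence $\E\,e^{d\xi(x_j,c)/2}\le1+\int_0^\infty\frac d2e^{ds/2}pe^{-ds}\,ds=1+p$. By assumption $qp\le2\lambda d$. So for each $i$, Markov's inequality gives
\begin{equation}\label{eq:tail}
\Pr\Big[\sum_{j\ne i}\xi(x_j,c)>12\lambda\Big]\le e^{qp-6\lambda d}\le e^{-4\lambda d}.
\end{equation}

Let $F_i$ be a set, depending only on $x_i$, such that every point of $B(x_i,a\norm{x_i})$ is within $\delta^2\rho\norm{x_i}$ of $F_i$. By the usual volume bound, we can take
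\[
|F_i|\le\big(1+2(1+\delta)/\delta^2\big)^d\le\delta^{-3d}=e^{3\lambda d}.
\]
Call $i$ \emph{good} if $\sum_{j\ne i}\xi(x_j,c')\le12\lambda$ for all $c'\in F_i$. Conditioning on $x_i$ and using \eqref{eq:tail}, we see that $i$ fails to be good with probability at most $e^{-\lambda d}<1/2$. Fix an outcome with at least $q/2$ good indices. We claim that
\begin{equation}\label{eq:saving}
\sum_{j\text{ good}}\big(a-\tau(x_j,c)\big)_+\le16\rho\lambda\qquad\text{for every }c\in\R^d.
\end{equation}
To see this, we may assume that $\tau(x_i,c)<a$ for some good $i$. Pick $c'\in F_i$ with $\norm{c-c'}\le\delta^2\rho\norm{x_i}$. Any $j$ with $\tau(x_j,c)<a$ satisfies
\[
2\norm{x_j}\ge\norm c\ge(1-a)\norm{x_i}\ge2\delta\norm{x_i}.
\]
For such $j$ we therefore have $\tau(x_j,c')\le\tau(x_j,c)+\delta\rho$, and so $a-\tau(x_j,c)\le b\,\xi(x_j,c')$. The sum in \eqref{eq:saving} is thus at most $b(1+12\lambda)\le16\rho\lambda$.

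Let $Y$ have $w_j=\lceil\norm{x_j}^{-z}\rceil$ points at $x_j$ for each good $j$. Then $1\le w_j\norm{x_j}^z\le2$, so $|Y|\le2qe^{2T}\le n/k$ and $\Phi_0:=\Phi(\{0\},Y)\ge q/2$. For any set $S$ of centers, convexity of $s\mapsto s^z$ gives
\[
\min_{c\in S}\tau(x_j,c)^z\ge a^z-za^{z-1}\sum_{c\in S}\big(a-\tau(x_j,c)\big)_+ .
\]
Multiply by $w_j\norm{x_j}^z$, sum over good $j$ and use \eqref{eq:saving}. This shows
\[
\Delta(Y,m)\ge a^z\Phi_0-64a^{z-1}\rho\lambda m .
\]
Finally $a^z-\rho^z\ge a^{z-1}\delta\rho$, so Lemma~\ref{lem:rep} gives $L^*/k\ge\delta\Phi_0/(64\lambda)\ge\delta q/(128\lambda)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:all}(2)]
By Lemma~\ref{lem:axes}, the integer $L^*-k$ is at least $1$, so we may ignore the ceiling. If $n\le2kd$, that lemma gives $L^*-k\ge\gamma n/64\ge U/64$. If $n>2kd$ and $\gamma<1/(2d)$, then \eqref{eq:smallgamma} and \eqref{eq:H} give $U\le9\gamma kd\ln(1+\frac n{kd})$, and again $L^*-k=\Omega(U)$.

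Assume now that $n>2kd$ and $\gamma\ge1/(2d)$. Lemma~\ref{lem:axes} gives $L^*-k\ge k/64$, hence $L^*-k\ge L^*/65$, and it suffices to bound $L^*$. Since $\gamma kd^2\rho^{-d}\ge N/3$, the conditions of Lemma~\ref{lem:random} hold for every positive integer
\[
q\le q^*:=\frac1{6k}\min\left\{\lambda TNe^{-2\delta d},\ ne^{-2T}\right\}.
\]
If $q^*\ge1$, take $q=\lfloor q^*\rfloor$. Otherwise use $L^*\ge k>kq^*$. Either way,
\begin{equation}\label{eq:master}
L^*=\Omega\left(\delta\cdot\min\left\{TNe^{-2\delta d},\ \frac{ne^{-2T}}{\lambda}\right\}\right)
\quad\text{for all }T>0,\ 0<\delta\le\frac\gamma8 .
\end{equation}

\emph{Case $n\ge N$.} Let $s=n/N$, so that $U\le\frac{3N}d\ln(1+s)$ by \eqref{eq:H}. Take $\delta=1/(16d)$ and $T=\frac14\ln(1+s/\lambda)$. Since $v/\sqrt{1+v}\ge\ln(1+v)$ for $v\ge0$, \eqref{eq:master} becomes
\[
L^*=\Omega\left(\frac Nd\ln\Big(1+\frac s\lambda\Big)\right),\qquad\lambda=\ln(16d).
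\]
Concavity gives $\ln(1+s/\lambda)\ge\ln(1+s)/\lambda$, so $L^*=\Omega(U/\log2d)$. If $s\ge d$, then $\lambda\le3\sqrt d\le3\sqrt s$. Hence $\ln(1+s/\lambda)\ge\frac13\ln(1+\sqrt s)\ge\frac16\ln(1+s)$, and $L^*=\Omega(U)$.

\emph{Case $n<N$.} Let $u=\ln(1+N/n)$. Take $T=1$ and $\delta=\min\{\gamma/8,u/(2d)\}$, which is at least $1/(16d)$. Then $Ne^{-2\delta d}\ge Ne^{-u}\ge n/2$, so \eqref{eq:master} gives $L^*=\Omega(\delta n/\log2d)$. By \eqref{eq:H}, $U\le\min\{\gamma n,3nu/d\}\le8\delta n$.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:main} and \ref{thm:step}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The hypothesis is $\nu\ge2d^3$. Let $s=n/N=\nu/(d(1+\gamma d))$. Then $s\ge d$, so $L^*-k=\Theta(\lceil U\rceil)$ by Theorem~\ref{thm:all}. Also $s\le\nu\le2s^3$ and $\nu\ge2$, so $\ln(1+s)=\Theta(\ln\nu)$. By \eqref{eq:H}, we have $H(n,N)=\Theta(N\ln\nu)$ and $H(n,N)\le3n$. Therefore $U=\Theta(\gamma kd\rho^{-d}\ln\nu)$.
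\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:step}]
Let $G=kd\ln(1+\frac n{kd})$. If $n\ge kd$, the number $\ell$ in \eqref{eq:thin} satisfies $2d\ell=O(G)$, and $j=1$ gives a relative gain of $\Omega(1/G)$. If $n<kd$, a center at the most expensive point gives a relative gain of at least $1/n=\Omega(1/G)$.

Conversely, if $G>33$, then Lemma~\ref{lem:axes} with $\gamma=33/G$ gives $L^*>k+1$. So some dataset has relative gain below $33/G$. If $G\le33$, every relative gain is at most $1\le33/G$.
\end{proof}

\subsection{Bounds for Euclidean $k$-median}
Taking $z=1$ in this section and the next gives the following.

\begin{theorem}[Euclidean $k$-median]
For the cost $\Phi(C,X)=\sum_{x\in X}D(x,C)$, Theorems~\ref{thm:main}, \ref{thm:all} and \ref{thm:step} hold with $\veps^{\pm d}$ in place of $\veps^{\pm d/2}$. For fixed $d$, as $\veps\to0$ and $n\veps^d/k\to\infty$,
\[
L^*=(1+o(1))\cdot d\,\omega_d\,(Q_{d,1}/\veps)^d\cdot k\cdot\ln(n\veps^d/k).
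\]
\end{theorem}

\section{The Leading Constant in Fixed Dimension}\label{sec:constant}
For a probability measure $\mu$ on $\R^d$, let $V_m(\mu)=\inf_{|S|\le m}\int D(x,S)^z\,d\mu(x)$. We use the following classical result.

\begin{theorem}[Zador; see {\cite[Theorem 6.2]{gl}}]\label{thm:zador}
There is a constant $Q=Q_{d,z}\in(0,\infty)$ such that, for every compactly supported probability measure $\mu$ with a density $f$,
\[
\lim_{m\to\infty}m^{z/d}\,V_m(\mu)=Q\left(\int f^{d/(d+z)}\right)^{(d+z)/d}.
\]
\end{theorem}

Put $\kappa=d\omega_dQ^{d/z}$ and fix $0<\eta<1/10$. In this section, constants in $O(\cdot)$ may depend on $d$, and those in $O_\eta(\cdot)$ also on $\eta$. We assume that $\veps$ is small and $\nu$ is large in terms of $d$ and $\eta$ only. Theorem~\ref{thm:constant} follows from the next two lemmas by letting $\eta\to0$.

\begin{lemma}[Upper bound]
$L^*\le(1+O(\eta))\,\frac\kappa z\,k\rho^{-d}\ln\nu$.
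\end{lemma}

\begin{proof}
By Theorem~\ref{thm:zador}, we can fix $m$ and a set $P\subseteq[0,1]^d$ of at most $m$ points with $\int_{[0,1]^d}D(x,P)^z\,dx\le(1+\eta)Qm^{-z/d}$.

Consider an axis-parallel cube $K$ of side $s$, some data points in $K$, and a number $r>0$. Define $h$ by $(1+\eta)Qm^{-z/d}h^z=(1-\eta)\veps r^z$. Take a uniformly shifted grid of side $h$, and put a scaled copy of $P$ in every cell that meets $K$. Each data point is uniformly placed in its cell. So for some shift, the average cost of the given points is at most $(1-\eta)\veps r^z$. For fixed $s/r$ and small $\veps$, the number of centers used is at most
\begin{equation}\label{eq:cube}
m(s/h+2)^d\le(1+O(\eta))\,Q^{d/z}\rho^{-d}(s/r)^d .
\end{equation}

Divide the frame $F=[-2,2]^d\setminus(-1,1)^d$ into equal cubes $K$ of side $s$, and let $r_K=\min_{x\in K}\norm x$. Choose $s$, depending only on $d$ and $\eta$, so that
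\[
\sum_K(s/r_K)^d\le(1+\eta)\int_F\norm x^{-d}\,dx=(1+\eta)\,d\omega_d\ln2 .
\]
Let $C$ be an optimal set of $k$ centers for $X$ and let $R=(\Delta(X,k)/n)^{1/z}$. We may assume $R>0$. Put $J=\lceil\log_2(\nu^{1/z}/\eta)\rceil$. Treat each optimal cluster separately, with its center as the origin. Apply the construction above to the cube $[-\eta R,\eta R]^d$ with $r=\eta R$. Apply it also to each cube $2^j\eta R\,K$, for $0\le j<J$, with $r=2^j\eta R\,r_K$. These cubes cover $B(0,\nu^{1/z}R)$. Over all clusters, at most $n/\nu=k\rho^{-d}$ points lie farther out, and we make each of them a center.

The total cost is at most
\[
(1-\eta)\veps\sum_{x\in X}\big(D(x,C)^z+\eta R^z\big)\le\veps\cdot\Delta(X,k).
\]
By \eqref{eq:cube}, the number of centers is at most $k\rho^{-d}\big((1+O(\eta))\kappa J\ln2+O(1)\big)$. Finally, $J\ln2=\frac1z\ln\nu+O_\eta(1)$.
\end{proof}

\begin{lemma}[Lower bound]
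$L^*\ge(1-O(\eta))\,\frac\kappa z\,k\rho^{-d}\ln\nu$.
\end{lemma}

\begin{proof}
Let $T=\ln(2-3\eta)$, and consider the shells
\[
A=\{x:1\le\norm x\le2-3\eta\},\qquad A^+=\{x:1-\eta<\norm x<2-2\eta\}.
\]
Let $\mu$ be the probability measure on $A$ with density $f(x)=\alpha\norm x^{-d-z}$. Define $v$ by $v^z=\int\norm x^z\,d\mu=\alpha d\omega_dT$, and note that $1\le v\le2$. Since $(\int f^{d/(d+z)})^{(d+z)/d}=v^z(d\omega_dT)^{z/d}$, Theorem~\ref{thm:zador} gives an integer $m_1=O_\eta(1)$ with
\[
V_m(\mu)^{1/z}\ge(1-\eta)\,v\,(\kappa T/m)^{1/d}\qquad\text{for all }m\ge m_1 .
\]
After increasing $m_1$, we may also fix a set $W$ of at most $m_1$ points with $D(x,W)\le\eta$ on $A$. For any set $S$ of centers, let $S'=(S\cap A^+)\cup W$. Then $D(x,S)\ge D(x,S')$ for all $x\in A$. This is the familiar firewall device from the proof of Zador's theorem.

Partition $A$ into $g=O_\eta(\rho^{-d})$ cells of diameter at most $\eta\rho$, and let $q=g/\eta$. For each cell $K$, put $\lceil q\mu(K)\rceil$ points at one location in $K$. The resulting dataset $Y_0$ has $|Y_0|\le q+g=O_\eta(\rho^{-d})$ and
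\[
\Phi(\{0\},Y_0)\le q(v+\eta)^z+2^zg\le(1+O(\eta))\,qv^z.
\]
If $|S\cap A^+|=m$, then Minkowski's inequality and $v\ge1$ give
\[
\Phi(S,Y_0)\ge\Phi(S',Y_0)\ge q\left(V_{m+m_1}(\mu)^{1/z}-\eta\rho\right)_+^z\ge qv^z\psi(m),
\]
where
\[
\psi(m)=\left((1-\eta)\Big(\frac{\kappa T}{m+m_1}\Big)^{1/d}-\eta\rho\right)_+^z .
\]
The function $\psi$ is convex and non-increasing on $[0,\infty)$.

Let $J=\lfloor\frac1z\log_2\frac n{k|Y_0|}\rfloor\ge\frac1z\log_2\nu-O_\eta(1)$. Let $Y$ consist of $2^{zj}$ copies of $2^{-j}Y_0$ for each $0\le j<J$. Then $k|Y|\le n$ and $\Phi(\{0\},Y)=J\cdot\Phi(\{0\},Y_0)$. The shells $2^{-j}A^+$ are disjoint, so Jensen's inequality gives $\Delta(Y,m)\ge Jqv^z\psi(m/J)$. By Lemma~\ref{lem:rep}, $\psi(L^*/(kJ))\le(1+O(\eta))\rho^z$. This rearranges to
\[
\frac{L^*}{kJ}\ge(1-O(\eta))\,\kappa T\rho^{-d}-m_1 .
\]
The term $m_1$ is negligible for small $\veps$, and $JT\ge(1-O(\eta))\frac1z\ln\nu$ for large $\nu$.
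\end{proof}

\appendix
\section{Proof of the Geometric Estimates}\label{sec:appen}

\begin{proof}[Proof of Lemma~\ref{lem:geo}]
(1) Let $w$ be the unit vector at the center of the ball, and note that the ball avoids the origin. Away from the origin, the Laplacian of $\norm y^p$ is $p(p+d-2)\norm y^{p-2}$. So $\norm y^{2-d}$ is harmonic on the ball, and $\E\norm y^{2-d}=1$ by the mean value property.

Let $m(s)$ be the mean of $\norm y^{4-d}$ over the sphere of radius $s$ around $w$. By the divergence theorem, $m'(s)$ is $s/d$ times the mean of the Laplacian over $B(w,s)$. That Laplacian is $2(4-d)\norm y^{2-d}$, whose mean is $2(4-d)$. Hence $m(s)=1+(4-d)s^2/d$. Since $\E\norm{y-w}^2=t^2d/(d+2)$,
\[
\E\norm y^{4-d}=1+\frac{4-d}{d+2}\,t^2\le1-t^2+\frac6d .
\]
Jensen's inequality, with the probability weight $\norm y^{2-d}$, now gives
\[
\E\left[\norm y^{2-d}g(\norm y^2)\right]\ge g\left(\E\norm y^{4-d}\right)\ge g(1-t^2+6/d).
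\]

(2) For $c=0$ the set has measure zero. The measure $\sigma$ is invariant under scaling, so we may assume $\norm c=1$. It is also invariant under the inversion $x^*=x/\norm x^2$, and $\norm{x^*-c}=\norm{x-c}/\norm x$. The set therefore has measure $\sigma(B(c,t))$.

Let $\zeta$ be uniform on the unit sphere and let $0\le s<1$. Then $\norm{c+s\zeta}=\norm{\zeta+sc}$. The Poisson kernel $(1-s^2)\norm{\zeta+sc}^{-d}$ of the unit ball has mean $1$, so $\E\norm{c+s\zeta}^{-d}=1/(1-s^2)$. In polar coordinates around $c$,
\[
\sigma(B(c,t))=\int_0^t\frac{s^{d-1}}{1-s^2}\,ds\le\frac{t^d}{d(1-t^2)}.\qedhere
\]
\end{proof}

\end{document}
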